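# A Short Convergence Proof for Secure Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorbunov et al. (2022) proposed BTARD-SGD, a decentralized training method that tolerates Byzantine peers. Their main theoretical result consists of six complexity bounds, for non-convex, convex and strongly convex objectives with a known or unknown number of attackers. We give a short, self-contained analysis of all six settings. It uses one pathwise bound on the aggregation error and two telescoping sums. It needs neither the convergence theory of CenteredClip nor an induction to keep the iterates bounded. We prove four of the bounds as stated, against fully adaptive attackers. The other two, the convex and strongly convex bounds with a known number of attackers, are false as stated. We give a counterexample, prove their sharp replacements, and recover the stated rates when the attackers act together.

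## 1 Introduction

Groups that train a model together cannot always trust each other's computations. BTARD-SGD (Gorbunov et al., 2022) protects such a collaboration in two ways: it limits the damage done in one step, and it removes cheaters through random checks. At high accuracy, its iteration complexity matches that of parallel SGD without attackers.

The idea is simple, but the published proof is long. It contains four aggregation lemmas, the first imported from Karimireddy et al. (2021), followed by six theorem proofs. Each of the two convex proofs bounds the distance to the optimum by an induction over a nonlinear recurrence.

In this work, we derive the guarantees from two inequalities, one for the checks and one for the aggregation. Our contributions are the following:

- We bound the aggregation error directly from the majority vote and the fixed-point equation that the protocol already verifies.
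- We weight the squared distance to the optimum by the attackers' remaining capacity to attack. This turns the convex analysis into one telescoping sum.
- We prove Theorems E.2, E.3, E.5 and E.7 of the original paper with their stated rates. The attackers may decide whether to attack after seeing the current gradients.
- We show that its Theorems E.4 and E.6 miss a factor $\sqrt b$ in their last terms, where $b$ is the number of Byzantine peers, and we prove the corrected bounds.

The original paper also studies a second algorithm, for heavy-tailed noise. We do not consider it here.

## 2 Related work

### 2.1 Byzantine-tolerant optimization

**Checks of computations.** To our knowledge, the original proof is the only earlier one for these bounds. We keep three of its ideas: an attacker survives about $n/m$ attacks, the vote limits the error of each block, and restarts handle strong convexity. Tupitsa et al. (2023) extend random checks to variational inequalities, using a server and plain averaging. Roberts and Smyth (2022) simplify the theory of a different Byzantine-tolerant method, which has no checks.

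**Robust aggregation.** CenteredClip is due to Karimireddy et al. (2021), as is the split of its error into the attackers' influence and a clipping bias. Its fixed point is a Huber estimator, whose robustness is studied by Zhao et al. (2023), Gaucher et al. (2026) and Wang et al. (2026). We use that split but none of these robustness theorems.

### 2.2 Optimization with inexact gradients

Our non-convex step is the usual descent argument for SGD with a bias (Ghadimi and Lan, 2013; Ajalloeian and Stich, 2020). Convex methods under a limited total amount of gradient error are analyzed by Schmidt et al. (2011), Gösgens and Van Parys (2025), Zhang and Cutkosky (2025) and Jiang et al. (2026). Absorbing multiplicative errors into a weight goes back at least to Robbins and Siegmund (1971). In our argument, the random checks supply that weight.

## 3 Method

Section 3.1 recalls the protocol and Section 3.2 states the results. Complete proofs are in Appendix A. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide absolute constants only.

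### 3.1 Byzantine-Tolerant All-Reduce

The goal is to minimize $f(x)=\mathbb E f(x,\xi)$ over $\mathbb R^d$. There are $n\le d$ peers, of which $b=\delta n$ are Byzantine, and $m$ checks per iteration. As in the original theorems,
$$b\le 0.1(n-m),\qquad 1\le m\le (n-2b)/2 .$$

At iteration $k$, let $n_k$ peers remain. Those not serving as validators are *active*, and $N\ge n_k-m$ denotes their number. An honest peer can be removed only together with a Byzantine one, so $n_k\ge n-2b$ and
$$N\ge \max\{8b,\ 0.4n\}. \tag{1}$$
The coordinates are split into $N$ nearly equal blocks, each owned by one active peer. We write $g(j)$ for block $j$ of a vector $g$. Put $s=\sigma\sqrt{2/N}$, where $\sigma$ is the noise level of Section 3.2. One iteration has four stages.

**Sampling.** Each active peer $i$ receives a fresh public seed, which defines its true gradient $g_i=\nabla f(x^k,\xi_{i,k})$. Let $\bar g^k$ be the mean of these $N$ independent vectors, including those assigned to Byzantine peers.

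**Aggregation.** Each peer $i$ commits to an input $y_i$, which should equal $g_i$. The owner of block $j$ should publish a solution $v$ of the CenteredClip equation
$$\sum_{i=1}^N \operatorname{clip}_\tau\big(y_i(j)-v\big)=0,\qquad \operatorname{clip}_\tau(u)=u\min\{1,\tau/\|u\|\}. \tag{2}$$
As in the original analysis, the equation is solved exactly.

**Verification.** Peers report a common random projection of their terms in (2). The owner checks these reports, and they must sum to zero. In addition, a block is rejected if more than $N/2$ peers vote that it is farther than
$$\Delta_{\max}=\frac{(1+\sqrt3)\sqrt2\,\sigma}{\sqrt{n_k-m}}\in[s,4s]$$
from their input. A block that fails a test, or cannot be formed because data were withheld, is recomputed from the seeds as $\bar g^k(j)$. The resulting blocks form $\hat g^k$, and $x^{k+1}=x^k-\gamma\hat g^k$.

**Checks.** After all these messages, $m$ disjoint validator–target pairs are drawn uniformly from the $n_k$ peers. A validator recomputes its target's gradient and compares the target's broadcasts with it. A mismatch *exposes* the target and any owner who covered for it. An exposed peer takes part in at most one more iteration.

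The original paper gives no pseudocode for handling a rejected block (CheckAveraging), and its lemmas assume that no block is rejected. Recomputation is our convention for this case. Appendix B shows that re-solving (2) on the verified inputs works equally well. As in the original, hashes, signatures and shared randomness are treated as ideal.

**Attackers.** A peer *attacks* if it commits to a false input, makes a false report, or publishes a block that does not solve (2). Let $a_k$ be the number of attackers at iteration $k$. Byzantine peers may also vote arbitrarily.

Every attacker is either exposed at once or has a *witness*: a Byzantine peer whose check by an honest validator exposes the attacker. For a false input or report, the witness is the attacker itself. For a false block, the residual of (2) almost surely has a nonzero projection. Then either the reports fail to sum to zero, which exposes the owner, or the owner has accepted a false report, whose author is a witness.

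**Clipping radius.** If $a_k$ is *unknown*, the protocol uses $\tau=\infty$. If $a_k$ is *known*, it uses $\tau=\theta s\sqrt{N/a_k}$, which is infinite for $a_k=0$. We allow any $\theta$ between $1$ and an absolute constant. This includes the limiting radius of Appendix D.2 in the original paper.

### 3.2 Convergence analysis

Let $S$ be a block or the set of all coordinates. Write $r_S$ for the norm of $\nabla f(x,\xi)-\nabla f(x)$ restricted to $S$, and put $\sigma_S^2=|S|\sigma^2/d$.

**Assumption 3.1.** For all $x$ and $S$, we have $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $\mathbb E r_S^2\le\sigma_S^2$.

**Assumption 3.2.** For all $x$, $S$ and $t>0$, we have $\mathbb P(r_S>t\sigma_S)\le t^{-4}$.

These are the original assumptions, except that we need the second only for a single sample. A block has at most $2d/N$ coordinates, so $\sigma_S\le s$ for every block.

Byzantine peers may collude and use everything drawn so far. We call their strategy *predictable* if $a_k$ is determined before the samples of iteration $k$ are drawn. The original lemmas implicitly assume this, since they leave the number of attackers outside the conditional expectation. We call a strategy *joint* if every attack involves at least half of the remaining Byzantine peers.

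**Theorem 3.1.** *Let $f$ be $L$-smooth, let Assumptions 3.1 and 3.2 hold, and take $V$ and $D$ from Table 1. Use the stepsizes given in Appendix A.*

*(a) If $f(x^0)-\inf f\le\Delta_0$, then a uniformly chosen iterate $\hat x$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ after*
$$\mathcal O\Big(\frac{L\Delta_0}{\varepsilon^2}+\frac{L\Delta_0\sigma^2}{n\varepsilon^4}+\frac{V}{\varepsilon^2}\Big)\ \text{iterations.}$$

*(b) If $f$ is convex with a minimizer $x^*$ and $\|x^0-x^*\|\le R_0$, then the averaged iterate $\hat x$ satisfies $\mathbb Ef(\hat x)-f(x^*)\le\varepsilon$ after*
$$\mathcal O\Big(\frac{LR_0^2}{\varepsilon}+\frac{\sigma^2R_0^2}{n\varepsilon^2}+\frac{DR_0}{\varepsilon}\Big)\ \text{iterations.}$$

*(c) If $f$ is also $\mu$-strongly convex and $\varepsilon\le\mu R_0^2/2$, then the restarted method achieves the same guarantee after*
$$\mathcal O\Big(\frac L\mu\log\frac{\mu R_0^2}{\varepsilon}+\frac{\sigma^2}{n\mu\varepsilon}+\frac{D}{\sqrt{\mu\varepsilon}}\Big)\ \text{iterations.}$$

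**Table 1.** The cost of attacks. The last column refers to theorems of Gorbunov et al. (2022).

| $a_k$ | Strategy | $V$ | $D$ | Original statement |
|---|---|---|---|---|
| unknown | arbitrary | $n^2\delta\sigma^2/m$ | $n^2\delta\sigma/m$ | E.3, E.5, E.7 as stated |
| known | arbitrary | $n\delta\sigma^2/m$ | $n^2\delta\sigma/m$ | E.2 as stated |
| known | predictable | $n\delta\sigma^2/m$ | $n^{3/2}\delta\sigma/m$ | E.4, E.6 corrected |
| known | predictable and joint | $n\delta\sigma^2/m$ | $n\sqrt\delta\,\sigma/m$ | rates stated in E.4, E.6 |

The original paper claims the last row without requiring joint attacks. That claim fails.

**Theorem 3.2.** *Let $a_k$ be known and $m\le b/2$. There are a problem with $L=\mu=1$ and $R_0=\sigma/\sqrt n$, satisfying both assumptions, and a predictable strategy with the following property. For any stepsizes, with or without restarts, BTARD-SGD needs more than $nb/(8m)$ iterations to reach accuracy $\varepsilon=R_0^2/8$.*

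**Discussion of the bounds.** On this problem, the bounds in (b) and (c) both equal $\mathcal O(1+D\sqrt n/\sigma)$. The originally stated $D$ gives $\mathcal O(n\sqrt b/m)$, which contradicts Theorem 3.2 for large $b$. The third row gives $\mathcal O(nb/m)$, so its value of $D$ is optimal up to a constant.

The error in the original proof is the passage from $\sum_k\mathbb Ea_k\le nb/m$ to $\sum_k\sqrt{\mathbb Ea_k}\le n\sqrt b/m$. This fails when the attackers take turns. The paper's main qualitative conclusion survives: for small $\varepsilon$, the leading term in every row is that of parallel SGD.

**Intuition behind the proofs.** Give the Byzantine peers a total credit $U_k\le B\asymp nb/m$, so that each attack costs one unit in expectation. By Young's inequality, an attack multiplies $\|x^k-x^*\|^2$ by roughly $1+1/B$ and adds a term of order $\gamma^2$. The expected loss of credit cancels this factor in the product $(B+U_k)\|x^k-x^*\|^2$. The product therefore telescopes as in ordinary SGD.

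## 4 Conclusion

The convergence of BTARD-SGD follows from a credit inequality and a bound on the error of one step. This gives a short proof of four original bounds and the sharp form of the other two. It also shows that, when the clipping radius adapts to the number of attackers, attacking in turn can be more damaging than attacking together.

## References

- Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Bobkov, S. and Ledoux, M. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the AMS*, 261, 2019.
- Fuk, D. Kh. and Nagaev, S. V. Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 16, 1971.
- Gaucher, R., Dieuleveut, A., and Hendrikx, H. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.
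- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23, 2013.
- Gorbunov, E., Borzunov, A., Diskin, M., and Ryabinin, M. Secure distributed training at scale. *ICML*, 2022. arXiv:2106.11257.
- Gösgens, M. and Van Parys, B. P. G. Subgradient methods for nonsmooth convex functions with adversarial errors. arXiv:2510.03072, 2025.
- Jiang, W., Bai, H., and Li, Z. Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555, 2026.
- Karimireddy, S. P., He, L., and Jaggi, M. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- Roberts, L. and Smyth, E. A simplified convergence theory for Byzantine resilient stochastic gradient descent. arXiv:2208.11879, 2022.
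- Schmidt, M., Le Roux, N., and Bach, F. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- Tupitsa, N., Almansoori, A. J., Wu, Y., Takáč, M., Nandakumar, K., Horváth, S., and Gorbunov, E. Byzantine-tolerant methods for distributed variational inequalities. *NeurIPS*, 2023.
- Wang, Z.-Y., et al. Enhanced Byzantine-robust federated learning via truncated-quadratic loss for heterogeneous data. arXiv:2607.10970, 2026.
- Zhang, J. and Cutkosky, A. Unconstrained robust online convex optimization. arXiv:2506.12781, 2025.
- Zhao, P., Yu, F., and Wan, Z. A Huber loss minimization approach to Byzantine robust federated learning. arXiv:2308.12581, 2023.

# Appendix

## A Convergence analysis: proofs

### A.1 Preliminaries

Put $e^k=\hat g^k-\bar g^k$. If $b=0$ or $\sigma=0$, then $e^k=0$ and the method is ordinary parallel SGD. We therefore assume $b\ge1$ and $\sigma>0$.

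Let $\mathbb E_k$ denote expectation given the history before the samples of iteration $k$. Then
$$\mathbb E_k\bar g^k=\nabla f(x^k),\qquad \mathbb E_k\|\bar g^k\|^2\le\|\nabla f(x^k)\|^2+\sigma^2/N. \tag{3}$$
Let $\mathcal H_k$ be the history just before the checks of iteration $k$ are drawn. It determines $a_k$ and $x^{k+1}$.

Set $q=1+2n/m$ and $B=qb\asymp nb/m$. Give each Byzantine peer credit $q$ while it is unexposed, credit $1$ while it is exposed but still present, and credit $0$ afterwards. Let $U_k$ be the total credit at the start of iteration $k$.

**Lemma A.1.** *We have*
$$0\le U_k\le B,\qquad \mathbb E[U_{k+1}\mid\mathcal H_k]\le U_k-a_k. \tag{4}$$
*Consequently, $\sum_k\mathbb Ea_k\le B$.*

*Proof.* No credit ever increases. An attacker that is already exposed is in its last iteration and loses $1$. An unexposed attacker loses at least $2n/m$ if it becomes exposed. Unless this happens at once, the attacker has a witness. By (1), an honest validator checks that witness with probability at least $\frac m{n_k}\cdot\frac{n_k-b}{n_k}\ge\frac m{2n}$. So every attacker loses at least $1$ in expectation. Summing (4) over $k$ gives the last claim. ∎

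The next lemma concerns the noise alone. Part (a) is the truncation argument of Fuk and Nagaev (1971). Part (b) is the standard estimate of the Kantorovich distance to an empirical measure (see Bobkov and Ledoux, 2019). We prove both.

**Lemma A.2.** *Let $r_1,\dots,r_N\ge0$ be i.i.d. with $\mathbb Er_1^2\le1$ and $\mathbb P(r_1>t)\le t^{-4}$ for $t>0$. Let $M$ be their mean and $h(u)=\mathbb E(r_1-u)_+$.*

*(a) $\mathbb E(M-4)_+^2\le 12/N^3$.*

*(b) There is a random variable $Y\ge0$ with $\mathbb EY^2\le4/N$ such that $\frac1N\sum_i(r_i-u)_+\le h(u)+Y$ for all real $u$ simultaneously.*

*Proof.* (a) Fix $t\ge1$, put $\ell=Nt$, and define $\lambda\ge0$ by $\exp(\lambda\ell)=\ell^2/N$. The power series gives $\exp(\lambda u)\le1+\lambda u+u^2/N$ on $[0,\ell]$. Hence $\mathbb E\exp(\lambda\min\{r_1,\ell\})\le\exp(\lambda+1/N)$. A union bound and Markov's inequality yield
$$\mathbb P(M>1+3t)\le N\ell^{-4}+\exp(1-3\lambda\ell)\le4N^{-3}t^{-4}.$$
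Substitute this into $\mathbb E(M-4)_+^2=18\int_1^\infty(t-1)\,\mathbb P(M>1+3t)\,dt$.

(b) Take $Y=\int_0^\infty\big|\frac1N\#\{i:r_i>t\}-\mathbb P(r_1>t)\big|\,dt$. For $u\ge0$, the inequality follows from $(r-u)_+=\int_u^\infty\mathbf 1\{r>t\}\,dt$. For $u<0$, it is equivalent to the case $u=0$. By Minkowski's inequality,
$$\sqrt{\mathbb EY^2}\le\int_0^\infty\sqrt{\mathbb P(r_1>t)/N}\,dt\le\frac1{\sqrt N}\int_0^\infty\min\{1,t^{-2}\}\,dt=\frac2{\sqrt N}.\qquad∎$$

### A.2 Quality of the aggregation

**Lemma A.3.** *There are random variables $Z_k\ge0$ such that*
$$\|e^k\|\le\nu\sqrt{a_k}+Z_k\mathbf 1\{a_k>0\},\qquad\mathbb E_kZ_k^2\le\omega^2. \tag{5}$$
*For an absolute constant $C$, one may take*

*(i) $\nu=C\sigma$ and $\omega=C\sigma n^{-3/2}$, whether or not $a_k$ is known;*

*(ii) $\nu=\omega=C\sigma/\sqrt n$, if $a_k$ is known.*

*Proof.* If $a_k=0$, then $\tau=\infty$ and $e^k=0$. So let $a_k\ge1$. Recomputed blocks have no error, and it suffices to consider an accepted block $v=\hat g^k(j)$. Put
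$$r_{ij}=\|g_i(j)-\nabla f(x^k)(j)\|,\qquad M_j=\frac1N\sum_i r_{ij}.$$
At least $N/2-b\ge N/3$ honest inputs lie within $4s$ of $v$, and one of them has $r_{ij}\le3M_j$. Therefore $\|v-\nabla f(x^k)(j)\|\le 4s+3M_j$, which gives
$$\|g_i(j)-v\|\le r_{ij}+4s+3M_j\ \text{ for all } i,\qquad\|e^k(j)\|\le4s+4M_j. \tag{6}$$

(i) Let $M=\frac1N\sum_i\|g_i-\nabla f(x^k)\|$. The triangle inequality in $\mathbb R^N$ gives $(\sum_jM_j^2)^{1/2}\le M$. By (6),
$$\|e^k\|\le4s\sqrt N+4M\le22\sigma+4(M-4\sigma)_+.$$
Take the last term as $Z_k$, and apply Lemma A.2(a) after scaling by $\sigma$.

(ii) Apply Lemma A.2(b), scaled by $s$, to $r_{1j},\dots,r_{Nj}$. This gives $h_j$ and $Y_j$ with $\mathbb E_kY_j^2\le4s^2/N$. The case $u=0$ shows $M_j\le s+Y_j$. So the at most $a_k$ blocks owned by attackers satisfy $\|e^k(j)\|\le8s+4Y_j$.

Any other accepted block solves (2) with at most $a_k$ false inputs. Hence $\|\sum_i\operatorname{clip}_\tau(g_i(j)-v)\|\le2a_k\tau$. Clipping moves a vector $u$ by $(\|u\|-\tau)_+$, so (6) yields
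$$\|e^k(j)\|\le\frac{2a_k\tau}N+\frac1N\sum_i\big(r_{ij}+7s+3Y_j-\tau\big)_+\le\frac{2a_k\tau}N+h_j(\tau-7s)+4Y_j.$$
Since $(t-\tau)_+\le t^2/(4\tau)$ and $\mathbb E_k(r_{1j}+7s)^2\le64s^2$, we have $h_j(\tau-7s)\le16s^2/\tau$ for every $\tau>0$. Thus
$$\|e^k(j)\|\le(2\theta+16/\theta)\,s\sqrt{a_k/N}+4Y_j.$$
Combining the blocks gives $\|e^k\|\le\mathcal O(s\sqrt{a_k})+Z_k$, where $Z_k=4(\sum_jY_j^2)^{1/2}$ and $\mathbb E_kZ_k^2\le64s^2$. Finally, $s^2\le5\sigma^2/n$ by (1). ∎

*Remark.* Lemma A.2 is needed only because attackers may choose $a_k$ after seeing the samples. For predictable strategies, as in the original lemmas, second moments suffice. Use $\mathbb E_kM^2\le\sigma^2$ in (i). In (ii), use that $\frac1N\sum_i(r_{ij}-u)_+$ has variance at most $s^2/N$ at the two fixed values $u=0$ and $u=\tau-7s$. Both give $\mathbb E_k\|e^k\|^2\lesssim\nu^2a_k$.

### A.3 Non-convex case

*Proof of Theorem 3.1(a).* Let $\gamma\le1/(4L)$. Smoothness, (3) and Young's inequality give
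$$\begin{aligned}\mathbb E_kf(x^{k+1})&\le f(x^k)-\gamma\langle\nabla f(x^k),\nabla f(x^k)+\mathbb E_ke^k\rangle+L\gamma^2\,\mathbb E_k\big[\|\bar g^k\|^2+\|e^k\|^2\big]\\&\le f(x^k)-\frac\gamma4\|\nabla f(x^k)\|^2+\frac\gamma2\|\mathbb E_ke^k\|^2+L\gamma^2\Big(\frac{\sigma^2}N+\mathbb E_k\|e^k\|^2\Big).\end{aligned}$$
In both parts of Lemma A.3, $\omega\le\nu$ and $\omega^2\lesssim\sigma^2/n$. By (5), Cauchy–Schwarz and $\mathbf 1\{a_k>0\}\le a_k$,
$$\|\mathbb E_ke^k\|^2\le4\nu^2\,\mathbb E_ka_k,\qquad\mathbb E_k\|e^k\|^2\le2\nu^2\,\mathbb E_ka_k+2\omega^2.$$
Summing over $k<K$ and using $\sum_k\mathbb Ea_k\le B$, we obtain
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\lesssim\frac{\Delta_0}{\gamma K}+\frac{L\gamma\sigma^2}n+\frac{\nu^2B}K.$$
Here $\nu^2B\asymp V$, using part (i) for unknown $a_k$ and part (ii) for known $a_k$. With the original stepsize $\gamma=\min\{1/(4L),\sqrt{\Delta_0n/(L\sigma^2K)}\}$, the right side is
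$$\mathcal O\Big(\frac{L\Delta_0}K+\sigma\sqrt{\frac{L\Delta_0}{nK}}+\frac VK\Big).$$
This proves (a). ∎

### A.4 Convex case

*Proof of Theorem 3.1(b).* Let $\gamma\le1/(4L)$, $F_k=f(x^k)-f(x^*)$ and $p=x^k-x^*-\gamma\bar g^k$. Convexity, (3) and the standard inequality $\|\nabla f(x^k)\|^2\le2LF_k$ give
$$\mathbb E_k\|p\|^2\le\|x^k-x^*\|^2-\gamma F_k+\gamma^2\sigma^2/N. \tag{7}$$

Put $W_k=B+U_k\in[B,2B]$. For $0<a<W$, convexity of the squared norm gives $\|p-u\|^2\le\frac W{W-a}\|p\|^2+\frac Wa\|u\|^2$. By (4), we have $a_k\le U_k<W_k$ and
$$\mathbb E\big[W_{k+1}\|x^{k+1}-x^*\|^2\mid\mathcal H_k\big]\le(W_k-a_k)\|p-\gamma e^k\|^2\le W_k\|p\|^2+4B^2\gamma^2\frac{\|e^k\|^2}{a_k}.$$
When $a_k=0$, we have $e^k=0$ and read the last term as zero.

Take expectations, insert (7), sum over $k<K$ and divide by $\gamma BK$. For $\hat x=\frac1K\sum_{k<K}x^k$, Jensen's inequality yields
$$\mathbb Ef(\hat x)-f(x^*)\le\frac{2R_0^2}{\gamma K}+\frac{5\gamma\sigma^2}n+\frac{4\gamma A}K,\qquad A=B\sum_{k<K}\mathbb E\frac{\|e^k\|^2}{a_k}. \tag{8}$$
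We check that $A\lesssim D^2+K\sigma^2/n$ in every row of Table 1.

- *Arbitrary strategies.* Lemma A.3(i) gives $\|e^k\|^2/a_k\le2\nu^2a_k+2Z_k^2$, so $A\le2\nu^2B^2+2KB\omega^2$. Here $\nu B\asymp D$, and $B\omega^2\lesssim\sigma^2/n$ because $B\le n^2$.

- *Known and predictable.* Lemma A.3(ii) gives $\mathbb E_k\|e^k\|^2\le4\nu^2a_k$. Hence $A\le4\nu^2B\sum_k\mathbb P(a_k>0)\le4\nu^2B^2\asymp D^2$.

- *Known, predictable and joint.* Now $U_k\le2qa_k$ whenever $a_k>0$. By (4) and concavity of the square root,
$$\mathbb E\big[\sqrt{8qU_{k+1}}\mid\mathcal H_k\big]\le\sqrt{8q(U_k-a_k)}\le\sqrt{8qU_k}-\sqrt{a_k}.$$
So (4), and therefore (8), hold with $(a_k,U_k,B)$ replaced by $(\sqrt{a_k},\sqrt{8qU_k},B')$, where $B'=q\sqrt{8b}$. Then $A\le4\nu^2B'\sum_k\mathbb E\sqrt{a_k}\le4(\nu B')^2\asymp D^2$.

Choose any $\gamma\le1/(4L)$ with $\gamma\asymp\min\{1/L,\ R_0\sqrt n/(\sigma\sqrt K),\ R_0/D\}$. For the first and last rows, this includes the original stepsizes. Then (8) becomes
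$$\mathbb Ef(\hat x)-f(x^*)\lesssim\frac{LR_0^2}K+\frac{\sigma R_0}{\sqrt{nK}}+\frac{DR_0}K, \tag{9}$$
which proves (b). ∎

### A.5 Strongly convex case

*Proof of Theorem 3.1(c).* The proof of (9) can start at any iteration and needs only $\mathbb E\|x^0-x^*\|^2\le R_0^2$. Put $\rho_t^2=2^{-t}R_0^2$ and $\hat x^0=x^0$. Stage $t$ starts at $\hat x^{t-1}$, uses $\rho_{t-1}$ in place of $R_0$, and returns the average $\hat x^t$ of
$$K_t=\Big\lceil C'\Big(\frac L\mu+\frac{\sigma^2}{n\mu^2\rho_t^2}+\frac D{\mu\rho_t}\Big)\Big\rceil$$
iterates. Suppose that $\mathbb E\|\hat x^{t-1}-x^*\|^2\le\rho_{t-1}^2$. For a large enough absolute constant $C'$, strong convexity and (9) give
$$\frac\mu2\,\mathbb E\|\hat x^t-x^*\|^2\le\mathbb Ef(\hat x^t)-f(x^*)\le\frac\mu2\rho_t^2.$$
So this bound holds at every stage, and $T=\lceil\log_2(\mu R_0^2/\varepsilon)\rceil$ stages suffice. Since $\rho_T^2\asymp\varepsilon/\mu$, summing the geometric series in $\sum_{t\le T}K_t$ proves (c). ∎

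### A.6 Attackers who take turns

*Proof of Theorem 3.2.* Let $f(x,\xi)=f(x)=\|x\|^2/2$, so that both assumptions hold for any $\sigma>0$. Let $x^0$ have equal coordinates and norm $R_0=\sigma/\sqrt n$. Every block then satisfies $\|x^0(j)\|\le s/\sqrt n$.

While fewer than $b/2$ Byzantine peers have been exposed, more than $m$ are unexposed, so one of these is active. That peer commits to the input $-(N-1)x^0$ and otherwise follows the protocol. All other peers behave honestly. This strategy is predictable, with $a_k=1$ and $\tau\ge s\sqrt N$ throughout the attack.

Suppose that $x^k=x^0$. In each block, the inputs sum to zero and have norm at most $(N-1)s/\sqrt n<\tau$. Thus $v=0$ solves (2). It is the only solution, because (2) is the stationarity condition for a convex sum of Huber losses, and this sum is strictly convex near $0$. All reports agree with the committed inputs, and every honest input is within $\Delta_{\max}$ of $0$. So every block is accepted and $x^{k+1}=x^0$.

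In each iteration only the current attacker can be exposed, and this has probability at most $m/n_k\le2m/n$. During $K\le nb/(8m)$ iterations, the expected number of exposures is at most $b/4$. By Markov's inequality, fewer than $b/2$ occur with probability at least $1/2$. On that event, all iterates and all their averages equal $x^0$. Hence
$$\mathbb Ef(\hat x)-f(x^*)\ge R_0^2/4>\varepsilon.\qquad∎$$

## B Re-aggregating a rejected block

Suppose that a rejected block is not replaced by $\bar g^k(j)$. Instead, the peers drop or correct its false inputs and solve (2) again. The result $v$ satisfies $\sum_{i\in H}\operatorname{clip}_\tau(g_i(j)-v)=0$ for a set $H$ that contains all active non-attackers. We show that Lemma A.3 still holds.

Write $\phi(u)=\min\{1,\tau/\|u\|\}$. The function $1/\phi$ is $(1/\tau)$-Lipschitz and $\phi(u')\|u'\|\le\tau$, so
$$\|\operatorname{clip}_\tau(u')-\operatorname{clip}_\tau(u)\|\le\phi(u)\|u'-u\|+|\phi(u')-\phi(u)|\,\|u'\|\le2\phi(u)\|u'-u\|.$$
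The same bound is immediate for $\tau=\infty$. Take $u=\nabla f(x^k)(j)-v$ and $u'=g_i(j)-v$, sum over $i\in H$, and divide by $|H|\phi(u)$. Since $|H|\ge7N/8$,
$$\|v-\nabla f(x^k)(j)\|\le\frac2{|H|}\sum_{i\in H}r_{ij}\le3M_j.$$
So (6) holds for this block. For finite $\tau$, the sum of $\operatorname{clip}_\tau(g_i(j)-v)$ over all $N$ peers has norm at most $a_k\tau$. If $a_k=0$, then $v=\bar g^k(j)$. These are the only properties of a block used in Lemma A.3, so Theorem 3.1 is unchanged. Theorem 3.2 is also unaffected, since no block is rejected during its attack.
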